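\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb C}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\eop}{\qquad$\Box$\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE Closed-form description of all ranks and inertias of a quadratic matrix-valued function when the rank of the variable matrix is prescribed}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.} Let $\phi(X)=(AXB+C)M(AXB+C)^*+D$, where the coefficients are arbitrary complex matrices with $M$ and $D$ Hermitian. We determine all triples $(r(X),\,i_+[\phi(X)],\,i_-[\phi(X)])$. They are the integer solutions of an explicit system of linear inequalities, whose constants come from ranks and inertias of block matrices formed from the coefficients. This yields closed-form formulas for the extremal ranks and inertias of $\phi(X)$ subject to $r(X)\le k$. The formulas solve a problem of Tian and reduce to his unconstrained ones for large $k$. As applications, we find all ranks of the solutions of $\phi(X)=0$, and the least ranks of solutions of $\phi(X)\succ0$ and $\phi(X)\succcurlyeq0$.}

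\section{Introduction}

We study the quadratic Hermitian matrix-valued function
\begin{equation}\label{phi}
\phi(X)=(AXB+C)M(AXB+C)^*+D,\qquad X\in\CC^{p\times m},
\end{equation}
with fixed $A\in\CC^{n\times p}$, $B\in\CC^{m\times q}$, $C\in\CC^{n\times q}$, $D\in\CC^n_{\rm H}$ and $M\in\CC^q_{\rm H}$. Tian \cite[Theorem 4.1]{T1} found the largest and smallest values of the rank and of each partial inertia of $\phi(X)$ over all $X$. He linearized $\phi$ and applied formulas of Liu and Tian \cite{LT}. In \cite[Section 8, (vi)]{T1} he asked for the corresponding formulas under the constraint $r(X)\le k$.

Several neighbouring problems have been solved. When $X$ is unconstrained, linearization leads to a $3\times3$ block band completion problem, for which Cohen and Dancis \cite{CD} described all possible inertias. Special cases of (\ref{phi}) under linear equality constraints are treated in \cite{T4,Y}. The results we know that involve the rank of $X$ concern special coefficients. The closest is that of Cain and Marques de S\'a \cite{CS} (see also \cite{F}), who found the inertias of $\left[\begin{smallmatrix}H_1&X\\X^*&H_2\end{smallmatrix}\right]$ with $r(X)$ in a given interval; there the value at $X=0$ is block diagonal. Tian treated $D+AXX^*A^*$ in \cite{T3}, and the rank of the non-Hermitian function $AXB+C$ with $r(X)$ fixed in \cite{T2}. The least rank of a solution of $\|AXB+C\|_2<1$, which is $\phi(X)\succ0$ with $M=-I$ and $D=I$, was found in \cite{SR,WS}.

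Theorem \ref{main} below gives the exact joint range of $r(X)$, $i_+[\phi(X)]$ and $i_-[\phi(X)]$, with no assumption on the coefficients. Corollary \ref{ext} then answers Tian's question. A matrix $X$ of rank $k$ changes each partial inertia of $\phi(0)$ by at most $k$, so one might expect the answer to be the unconstrained formulas truncated by this bound. That is false: in Example \ref{ex}, each negative eigenvalue removed costs two units of rank.

We use the following notation.
\begin{enumerate}
\item[] $\CC^{m\times n}$ and $\CC^m_{\rm H}$ are the sets of complex $m\times n$ matrices and of Hermitian matrices of order $m$;
\item[] $A^*$, $r(A)$, $\mathscr R(A)$ and $\ker A$ are the conjugate transpose, rank, range and null space of $A$;
\item[] $i_+(A)$ and $i_-(A)$ count the positive and negative eigenvalues of a Hermitian $A$, and $\succ$, $\succcurlyeq$ refer to the L\"owner ordering;
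\item[] $\langle\cdots\rangle$ denotes a linear span, and $[x]^+=\max\{x,0\}$;
\item[] a relation containing $\pm$ is asserted for both choices of sign.
\end{enumerate}

\section{Problem formulation}

Put
\begin{equation}\label{HGJ}
H=D+CMC^*,\qquad G=CMB^*,\qquad J=BMB^*,
\end{equation}
so that $\phi(X)=H+AXG^*+GX^*A^*+AXJX^*A^*$ and $H=\phi(0)$. Every triple $(H,G,J)$ with $H$ and $J$ Hermitian occurs: take $B=[0,I_m]$, $C=[I_n,0]$, $D=H$ and $M=\left[\begin{smallmatrix}0&G\\G^*&J\end{smallmatrix}\right]$. In particular, the case $J=0$ is the general linear function of \cite{LT}. We solve three problems.

\begin{problem}\label{p1}{\rm Given $t$, find all pairs $(i_+[\phi(X)],i_-[\phi(X)])$ with $r(X)\le t$, and all such pairs with $r(X)=t$.}\end{problem}

\begin{problem}\label{p2}{\rm Find the extremal values of $r[\phi(X)]$ and $i_\pm[\phi(X)]$ subject to $r(X)\le k$.}\end{problem}

\begin{problem}\label{p3}{\rm Find the ranks of the solutions of $\phi(X)=0$, and the least ranks of solutions of $\phi(X)\succ0$ and $\phi(X)\succcurlyeq0$.}\end{problem}

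\section{Preliminary results}

Let $F$ be a finite-dimensional complex space with a possibly degenerate Hermitian form $h$, linear in its second argument. For a subspace $T$, let $T^\perp$ be its orthogonal space, let $\rad T=T\cap T^\perp$, and let $i_\pm(T)$ be the partial inertias of $h$ on $T$. Put
$$
j_\pm(T)=\dim T-i_\pm(T),\qquad R=\rad F.
$$
An isometry is an invertible linear map of $F$ that preserves $h$. The first two lemmas are standard; for Lemma \ref{basic}(c) see also \cite{Ma}.

\begin{lemma}\label{nf}
Let $U$ be a subspace of $F$. Then $F$ is an orthogonal direct sum of
\begin{enumerate}
\item[] $a_+$, $a_-$ and $z$ lines of types $\langle u_+\rangle$, $\langle u_-\rangle$ and $\langle u_0\rangle$, where $h(u_\pm,u_\pm)=\pm1$ and $h(u_0,u_0)=0$,
\item[] $c_+$, $c_-$ and $\rho$ lines of types $\langle v_+\rangle$, $\langle v_-\rangle$ and $\langle v_0\rangle$, where $h(v_\pm,v_\pm)=\mp1$ and $h(v_0,v_0)=0$,
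\item[] $e$ planes of type $\langle u',v'\rangle$, where $h(u',u')=h(v',v')=0$ and $h(u',v')=1$,
\end{enumerate}
such that $U$ is spanned by the vectors of types $u_+,u_-,u_0,u'$.
\end{lemma}

\pf Split off a complement of $\rad U$ in $U$. Complete a basis of a complement of $U\cap R$ in $\rad U$ to hyperbolic pairs and split these off. Diagonalize $h$ on what remains. \eop

The reversed signs of $v_\pm$ are deliberate; they make the later formulas symmetric. In this basis $R$ is spanned by the vectors $u_0,v_0$, and $U^\perp$ by the vectors $u_0,u',v_0,v_\pm$. Moreover,
\begin{equation}\label{vals}
\dim U=a_++a_-+e+z,\qquad j_\pm(U)=a_\mp+e+z,\qquad i_\pm(F)=a_\pm+c_\mp+e.
\end{equation}

\begin{lemma}\label{basic}
Let $T\subseteq T'$ be subspaces of $F$. Then the following hold.
\begin{enumerate}
\item[{\rm(a)}] The differences $i_\pm(T')-i_\pm(T)$ and $j_\pm(T')-j_\pm(T)$ lie between $0$ and $\dim T'-\dim T$.
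\item[{\rm(b)}] $\dim(T\cap\rad T')\ge j_\pm(T)-i_\mp(T')$. If both inequalities are strict, there is a $v\in T'\cap T^\perp$ with $h(v,v)=0$ and $v\notin T+\rad T'$.
\item[{\rm(c)}] $i_\pm(T')=i_\pm(T)+i_\pm(T'\cap T^\perp)+\dim T'-\dim(T+(T'\cap T^\perp))$.
\end{enumerate}
\end{lemma}

\pf Apply Lemma \ref{nf} to the pair $T\subseteq T'$ and read off the numbers. In (b) the two sides differ by $c_\pm$, and we take $v=v_++v_-$. \eop

\begin{lemma}\label{refl}
Let a subspace $S$ and a finite list of subspaces of $F$ be given. There is an isometry $g$ such that, for each $Z$ in the list, $\dim(S\cap Z)-\dim(gS\cap Z)$ is $0$ or $1$, and is $1$ whenever
\begin{equation}\label{mov}
S\cap Z\not\subseteq R\quad\mbox{and}\quad S+Z\ne F.
\end{equation}
\end{lemma}

\pf If no $Z$ satisfies (\ref{mov}), take the identity. Otherwise $h\neq0$. A generic $w\in F$ then has $h(w,w)\ne0$ and lies outside $S+Z$ and $(S\cap Z)^\perp$ for every $Z$ satisfying (\ref{mov}). For $|\zeta|=1$, $\zeta\ne1$, the map
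$$
gx=x+(\zeta-1)\frac{h(w,x)}{h(w,w)}\,w
$$
is an isometry fixing the hyperplane $w^\perp$ pointwise. Hence no intersection loses more than one dimension. By upper semicontinuity, none gains a dimension when $\zeta$ is close to $1$. Under (\ref{mov}), $x\in S$ and $gx\in Z$ force $h(w,x)=0$, so $gS\cap Z=S\cap Z\cap w^\perp$. \eop

\begin{lemma}[\cite{E,Lo}]\label{lov}
Let $\mathcal B$ be a space of linear maps $S\to T$ between finite-dimensional complex spaces, spanned by maps of rank one. If $\dim\mathcal BS'\ge\dim S'$ for every subspace $S'\subseteq S$, where $\mathcal BS'$ is the span of the images of $S'$, then $\mathcal B$ contains an injective map.
\end{lemma}

This is Lov\'asz's linear form of Edmonds' matroid intersection theorem.

From now on $V=\CC^p$ and $W=\CC^m$, the space $F$ is a subspace of $V\oplus W$, and
$$
U=F\cap V,\qquad U_0=\rad U,\qquad b=m-\dim F+\dim U\ge0.
$$
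The form $h$ is defined only on $F$. The numbers $a_\pm,c_\pm,e,z,\rho$ are those of Lemma \ref{nf}, so $\rho=m-b-e-c_+-c_-$. Define
$$
Z_1=R,\quad Z_2=R+U_0,\quad Z_3=R+U,\quad Z_4=U^\perp,\quad Z_5=U+U^\perp=U_0^\perp,\quad Z_6=F,
$$
\begin{equation}\label{sig}
\sigma_l=\dim Z_l-\dim(U\cap Z_l)-\dim(W\cap Z_l)\ge0.
\end{equation}
The dimensions of $U\cap Z_1,\dots,U\cap Z_6$ are $z,\ e+z,\ \dim U,\ e+z,\ \dim U,\ \dim U$. We shall need
\begin{equation}\label{rel}
\sigma_1\le\rho,\qquad \sigma_1\le\sigma_2+e,\qquad \sigma_2\le\sigma_4,\qquad \sigma_5\le\sigma_4,\qquad\sigma_6\le\sigma_5+e.
\end{equation}
The first is clear. The next two hold because $\dim Z-\dim(W\cap Z)$ increases with $Z$. The last two hold because $\dim(W\cap Z)$ increases with $Z$, while $\dim Z_5-\dim Z_4=a_++a_-$ and $\dim Z_6-\dim Z_5=e$.

We compare a subspace $S\subseteq F$ with $U$ through the numbers
\begin{align*}
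d(S)&=\dim U-\dim(S\cap U),& \xi_\pm(S)&=j_\pm(S)-j_\pm(U),\\
d'(S)&=\dim S-\dim(S\cap U),& \Delta_l(S)&=\dim(S\cap Z_l)-\dim(U\cap Z_l).
\end{align*}
The argument $S$ is omitted when it is clear. Note that $\Delta_6=d'-d$, and that $S\cap W=0$ implies $\Delta_l\le\sigma_l$ for all $l$. The next lemma is a quantitative converse.

\begin{lemma}\label{trans}
Let $\eta\ge0$ be an integer. Suppose that $S\subseteq F$ satisfies $\Delta_1\le\sigma_1$, $\Delta_6\le\sigma_6$, and $\Delta_l\le\sigma_l+\eta$ for $2\le l\le5$. Then there is an isometry $g$ with
$$
gS\cap W=0,\qquad \dim(gS\cap U)\ge\dim(S\cap U)-\eta.
$$
\end{lemma}

\pf First let $\eta=0$. Let $\mathcal A$ be the algebra of linear maps of $F$ that leave $U$, $R$ and $U^\perp$ invariant. These are coordinate subspaces in the basis of Lemma \ref{nf}. So $\mathcal A$ is spanned by matrix units and contains all diagonal ones. For a basis vector $y$, the space $\mathcal Ay$ is the intersection of those of $U,R,U^\perp,F$ that contain $y$. Hence an $\mathcal A$-invariant subspace $Z$ is a sum of some of $U\cap R,\,U_0,\,U,\,R,\,U^\perp,\,F$. It either lies in $U$ or equals some $Z_l$. In both cases
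$$
\dim(S\cap Z)\le\dim Z-\dim(W\cap Z).
$$
Let $\pi:F\to F/(F\cap W)$ be the quotient map. For $S'\subseteq S$, the choice $Z=\mathcal AS'$ gives $\dim\pi\mathcal AS'\ge\dim S'$. By Lemma \ref{lov}, $\pi\Theta|_S$ is injective for some $\Theta\in\mathcal A$. Thus some minor $f(\Theta)$ of order $\dim S$ of $\pi\Theta|_S$ is a nonzero polynomial on $\mathcal A$.

We now replace $\Theta$ by an isometry. Let $F'$ be the span of the basis vectors not of types $u_0,v_0$. It is nondegenerate, and $U\cap F'$ and $U^\perp\cap F'$ are each other's orthogonal spaces in it. Each $\Theta\in\mathcal A$ induces a map of $F'\cong F/R$ preserving both, and so its adjoint preserves both. Extending the adjoint by zero on $R$ gives $\Theta^\#\in\mathcal A$ with $h(\Theta x,y)=h(x,\Theta^\#y)$. The real space
$$
\mathfrak g=\{\Theta\in\mathcal A:\ h(\Theta x,y)+h(x,\Theta y)=0\mbox{ for all }x,y\}
$$
contains $\Theta-\Theta^\#$ and $\sqrt{-1}\,(\Theta+\Theta^\#)$, so it contains a complex basis of $\mathcal A$. The entire function $f\circ\exp$ is not identically zero, since $\exp\mathcal A$ contains a neighbourhood of $I$ in $\mathcal A$. It therefore cannot vanish on the real span of a basis. Choose $\Theta\in\mathfrak g$ with $f(\exp\Theta)\ne0$. Then $g=\exp\Theta$ is an isometry with $gU=U$ and $gS\cap W=0$.

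Now let $\eta>0$. We have
$$
\Delta_l-\sigma_l=\dim(S\cap Z_l)+\dim(W\cap Z_l)-\dim Z_l.
$$
This is at most $\Delta_1-\sigma_1\le0$ if $S\cap Z_l\subseteq R$, and at most $\Delta_6-\sigma_6\le0$ if $S+Z_l=F$. So every $Z_l$ with $\Delta_l>\sigma_l$ satisfies (\ref{mov}). Apply Lemma \ref{refl} to the list $U,Z_1,\dots,Z_6$. The image of $S$ satisfies the hypothesis with $\eta-1$, and its intersection with $U$ has lost at most one dimension. Induction completes the proof. \eop

\begin{lemma}\label{graph}
For $X\in\CC^{p\times m}$ let $L_X=\{(x,X^*x):x\in V\}$. A subspace $S\subseteq F$ equals $L_X\cap F$ for some $X$ of rank $t$ if and only if
\begin{equation}\label{adm}
S\cap W=0,\qquad d-d'\le b,
\end{equation}
and
\begin{equation}\label{int}
\max\{d,d'\}\le t\le\min\{m,\ p-\dim(S\cap U)\}.
\end{equation}
Under {\rm(\ref{adm})}, the interval {\rm(\ref{int})} is nonempty.
\end{lemma}

\pf The condition $S\cap W=0$ is necessary, so assume it. Put $s=\dim S$ and $u=\dim(S\cap U)$. Let bars denote images in $\bar Y=(V\oplus W)/S$, which has dimension $p+m-s$. Then
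$$
\dim\bar V=p-u,\quad\dim\bar W=m,\quad\dim(\bar V\cap\bar F)=d,\quad\dim(\bar V\cap\bar W)=d',
$$
and $d-d'\le b$ means $\dim\bar F\le m$. The required graphs correspond to the subspaces $\bar L\subseteq\bar Y$ with
$$
\dim\bar L=p-s,\qquad\bar L\cap\bar W=\bar L\cap\bar F=0,\qquad\dim(\bar L\cap\bar V)=p-u-t.
$$
Necessity follows by counting dimensions in $\bar Y$ and in $\bar V$.

Conversely, choose a subspace of $\bar V$ of dimension $p-u-t$ that meets $\bar F$ and $\bar W$ trivially. Enlarge it $t-d'$ times, each time by a vector outside $\bar L'+\bar V$, $\bar L'+\bar W$ and $\bar L'+\bar F$, where $\bar L'$ is the current subspace. These three subspaces are proper, because $t\le m$ and $\dim\bar F\le m$. The result is the required $\bar L$.

Finally, (\ref{adm}) gives $d\le\dim\bar F\le m$ and $d'\le\dim\bar W=m$, and we have $d,d'\le\dim\bar V$. So the interval is nonempty. \eop

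\section{Main results}

With $H,G,J$ as in (\ref{HGJ}), define
\begin{gather*}
N_1=\begin{bmatrix}H&A\\A^*&0\end{bmatrix},\quad
N_2=\begin{bmatrix}H&G&A\\A^*&0&0\end{bmatrix},\quad
N_3=\begin{bmatrix}H&G\\G^*&J\end{bmatrix},\quad
N_4=\begin{bmatrix}H&G&A\\G^*&J&0\end{bmatrix},\quad
N_5=\begin{bmatrix}H&G\\A^*&0\end{bmatrix},\\
N_6=\begin{bmatrix}H&G&0\\G^*&J&0\\0&0&H\\A^*&0&A^*\end{bmatrix},\quad
N_7=\begin{bmatrix}H&G&0&0\\0&0&H&A\\A^*&0&A^*&0\end{bmatrix},\quad
N_8=\begin{bmatrix}H&G&0&0\\G^*&J&0&0\\0&0&H&A\\A^*&0&A^*&0\end{bmatrix}.
\end{gather*}
The first four are the matrices of \cite[Theorem 4.1]{T1}. Put
\begin{equation}\label{const}
\begin{aligned}
a_\pm&=i_\pm(H)+i_\mp(N_1)-r[H,A],& c_\pm&=i_\pm(H)+i_\mp(N_3)-r[H,G],\\
z&=r[H,G,A]-r[H,G],& b&=r[H,G,A]-r[H,A],\\
e&=r[H,A]+r[H,G]-r(H)-r[H,G,A],\\
\sigma_1&=r(N_4)-r(N_3)-z,&\sigma_2&=r(N_6)-r(N_3)-r[H,A],\\
\sigma_3&=r(N_8)-r(N_1)-r(N_3),&\sigma_4&=r(N_5)+r(H)-r[H,A]-r[H,G],\\
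\sigma_5&=r(N_7)-r(N_1)-r[H,G],&\sigma_6&=r(N_2)-r(N_1)-b.
\end{aligned}
\end{equation}
The proof below identifies these numbers with those of the same names in Section 3. In particular, they are nonnegative. The following theorem solves Problem \ref{p1}.

\begin{theorem}\label{main}
Let $\phi(X)$ be as in {\rm(\ref{phi})}, let $t,\xi_+,\xi_-$ be integers, and put
$$
\omega_0=\max\{\xi_+,\xi_-\},\quad\omega_1=\max\{\xi_+-a_+,\ \xi_--a_-\},\quad\omega_2=\max\{\xi_+-c_+,\ \xi_--c_-\}.
$$
\begin{enumerate}
\item[{\rm(a)}] There exists an $X\in\CC^{p\times m}$ with $r(X)\le t$ and $i_\pm[\phi(X)]=i_\pm(H)-\xi_\pm$ if and only if
\begin{gather}
|\xi_\pm|\le t,\label{A}\\
-\xi_\pm\le e+\min\{a_\mp+z,\ c_\mp+b\},\label{B}\\
-\xi_+-\xi_-\le e+\min\{z+b,\ t+z,\ t+b\},\label{C}\\
\xi_\pm-\xi_\mp\le\min\{a_\pm+c_\pm+e,\ \ t+a_\pm,\ \ t+c_\pm,\ \ t+a_\pm+c_\pm-\xi_\pm\},\label{D}\\
\begin{gathered}
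\omega_2\le\sigma_1,\qquad\omega_0+\omega_2\le t+\sigma_2,\qquad\omega_1+\omega_2\le t+\sigma_3,\\
\xi_++\xi_-\le t+\sigma_4,\qquad\omega_0+\omega_1\le t+\sigma_5,\qquad\omega_1\le\sigma_6.
\end{gathered}\label{E}
\end{gather}
\item[{\rm(b)}] There exists such an $X$ with $r(X)=t$ if and only if {\rm(\ref{A})--(\ref{E})} hold and
\begin{equation}\label{F}
t\le\min\{p,m\},\qquad t+\xi_\pm+\max\{a_\mp,c_\mp\}\le p+m-e-z-b.
\end{equation}
\end{enumerate}
\end{theorem}

\pf {\bf Step 1: reduction to Section 3.} Give $E=\CC^n\oplus\CC^m$ the Hermitian form with matrix $N_3$. Define $\Pi:E\to V\oplus W$ by $\Pi(v,w)=(A^*v,w)$, and let $K=\ker\Pi$. Then
$$
K^\perp=\{(v,w):Hv+Gw\in\mathscr R(A)\}.
$$
Put $F=\Pi(K^\perp)$. Since $K\cap K^\perp\subseteq\rad K^\perp$, the form descends to a form $h$ on $F$. For a subspace $L\subseteq V\oplus W$, Lemma \ref{basic}(c) applied to $K\subseteq\Pi^{-1}L$ gives
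$$
i_\pm(\Pi^{-1}L)=i_\pm(K)+\dim(L\cap\Pi E)-j_\pm(L\cap F).
$$
The form on $\Pi^{-1}L_X=\{(v,X^*A^*v):v\in\CC^n\}$ has matrix $\phi(X)$. Also $i_\pm(N_1)=r(A)+i_\pm(K)$, by the usual formula for a bordered matrix \cite[Lemma 3.3]{T1}. Taking $L=L_X$, $L=V$ and $L=V\oplus W$, we get
\begin{equation}\label{red}
i_\pm[\phi(X)]=i_\pm(N_1)-j_\pm(L_X\cap F),\quad i_\pm(H)=i_\pm(N_1)-j_\pm(U),\quad i_\pm(N_3)=i_\pm(N_1)+m-j_\pm(F).
\end{equation}
In particular,
\begin{equation}\label{key}
i_\pm[\phi(X)]=i_\pm(H)-\xi_\pm(L_X\cap F).
\end{equation}

To identify the constants we use the rule $\dim Q(\ker P)=r\left[\begin{smallmatrix}P\\Q\end{smallmatrix}\right]-r(P)$. We have
$$
F=\{(A^*v,w):Hv+Gw+Ay=0\mbox{ for some }y\},
$$
and $R=\Pi(\ker N_3)$ because $K^{\perp\perp}=K+\ker N_3$. Intersecting with $V$ amounts to setting $w=0$. Thus
$$
\dim F=m+r(N_1)-r[H,G,A],\quad\dim U=r(N_1)-r[H,A],\quad\dim(U\cap R)=r[H,G,A]-r[H,G].
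$$
The space $\Pi(\ker[H,G])$ lies in $U^\perp$, and its dimension $m+r[H,A]-r[H,G]$ equals $\dim F-\dim U+\dim(U\cap R)$. So it is $U^\perp$. Hence $U_0=\Pi(\ker H\oplus0)$ and $\dim U_0=r[H,A]-r(H)$. This gives $b,z,e$ as in (\ref{const}). Then (\ref{vals}) and (\ref{red}) give $a_\pm$ and $c_\pm$.

Next, $\dim Z_l-\dim(W\cap Z_l)$ is the dimension of the projection of $Z_l$ to $V$. For example, $Z_3$ projects onto
$$
\{A^*(v_1+v_2):\ Hv_1+Gw=0,\ G^*v_1+Jw=0,\ Hv_2+Ay=0\mbox{ for some }w,y\}.
$$
By the same rule, the six projections have dimensions
\begin{gather*}
r(N_4)-r(N_3),\qquad r(N_6)-r(N_3)-r(H),\qquad r(N_8)-r(N_3)-r[H,A],\\
r(N_5)-r[H,G],\qquad r(N_7)-r[H,G]-r[H,A],\qquad r(N_2)-r[H,G,A].
\end{gather*}
Subtracting $\dim(U\cap Z_l)$ shows that (\ref{sig}) agrees with (\ref{const}).

\medskip\noindent{\bf Step 2: necessity.} Let $r(X)\le t$, $S=L_X\cap F$ and $\xi_\pm=\xi_\pm(S)$. By Lemma \ref{graph} we have $d,d'\le t$, $d-d'\le b$ and $S\cap W=0$, so $\Delta_l\le\sigma_l$. We use (\ref{vals}) and Lemma \ref{basic} throughout.

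Comparing $S$ and $U$ with $S\cap U$ gives $-d\le\xi_\pm\le d'$, hence (\ref{A}). The inequalities $j_\pm(S)\ge0$ and $j_\pm(S)\ge\dim U-b-i_\pm(F)$ give (\ref{B}). From $j_+(S)+j_-(S)=\dim S+\dim\rad S$ we get
\begin{equation}\label{radS}
\dim\rad S=\xi_++\xi_-+d-d'+e+z.
\end{equation}
Since $\rad S\supseteq S\cap U\cap R$, the left side is at least $\max\{0,z-d\}$. This gives (\ref{C}).

For (\ref{D}) it is enough to treat the upper sign. We have $\xi_+-\xi_-\le i_-(S)+a_+-a_-$. The first two bounds follow from $i_-(S)\le i_-(F)$ and $i_-(S)\le a_-+d'$. Put $S_1=S+U$ and $\kappa=\Delta_6-\Delta_5$. Then $S_1\cap U_0^\perp$ has codimension $\kappa$ in $S_1$. So $U\cap\rad S_1=U_0\cap S_1^\perp$ has dimension $e+z-\kappa$. It follows that
$$
i_\pm(S_1)\ge a_\pm+\kappa,\qquad i_-(S)\le i_-(S_1)\le i_-(Z_5)+\kappa=a_-+c_++\kappa.
$$
Now $j_\pm(S)\le j_\pm(S_1)\le\dim U+d'-a_\pm-\kappa$ gives
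\begin{equation}\label{kap}
\omega_0\le d'-\kappa.
\end{equation}
Thus $\xi_+-\xi_-\le a_++c_++\kappa\le a_++c_++t-\xi_+$, which is the fourth bound. The third follows from
$$
j_+(S)-j_-(S)\le j_+(S_1)-j_-(S_1)+d=i_-(S_1)-i_+(S_1)+d\le a_--a_++c_++t.
$$

For (\ref{E}) we bound each $\Delta_l$ from below. Lemma \ref{basic}(b) for $S\subseteq F$ gives $\Delta_1\ge\omega_2$. From $\dim S\ge j_\pm(S)$ we get $\Delta_6\ge\omega_1$, and then (\ref{kap}) gives $\Delta_5\ge\omega_0+\omega_1-d'$. Lemma \ref{basic}(b) for $S\cap U\subseteq U$, with $j_\pm(S\cap U)\ge j_\pm(S)-d'$, gives $\dim(S\cap U_0)\ge\omega_0-d'+e+z$. The space $S\cap R$ meets $U$ in dimension at most $z$. Adding it to $S\cap U_0$ and to $S\cap U$ therefore gives
$$
\Delta_2\ge\omega_0+\omega_2-d',\qquad\Delta_3\ge\omega_2-d=\omega_2+\Delta_6-d'\ge\omega_1+\omega_2-d'.
$$
Finally, $\rad S$ is orthogonal to $S\cap U$, so $\dim(U^\perp\cap\rad S)\ge\dim\rad S-d$. By (\ref{radS}), $\Delta_4\ge\xi_++\xi_--d'$. This proves (\ref{E}).

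The second condition in (\ref{F}) can be rewritten as
\begin{equation}\label{F2}
\omega_1+\dim U-m+b\le p-t,\qquad\omega_2+z-\rho\le p-t.
\end{equation}
Counting dimensions in $F$ and in $R$ shows that $\dim(S\cap U)$ is at least $\Delta_6+\dim U-m+b$ and at least $\Delta_1+z-\rho$. So (\ref{F}) follows from (\ref{int}) when $r(X)=t$.

\medskip\noindent{\bf Step 3: sufficiency in (a).} Assume (\ref{A})--(\ref{E}). We construct a subspace $S\subseteq F$ with $\xi_\pm(S)=\xi_\pm$, and an integer $t_0$, such that
\begin{equation}\label{goal}
d,d'\le t_0\le t,\quad d-d'\le b,\quad\Delta_1\le\sigma_1,\quad\Delta_6\le\sigma_6,\quad t_0+\Delta_l\le t+\sigma_l\ \ (2\le l\le5).
\end{equation}
Lemma \ref{trans} with $\eta=t-t_0$ then gives an isometric copy of $S$ that satisfies (\ref{adm}) and has $d,d'\le t$. Part (a) follows from Lemma \ref{graph} and (\ref{key}).

We build $S$ by changing $U$ on disjoint groups of the summands in Lemma \ref{nf}. In each group, the part of $U$ is replaced as in the table. Elsewhere $S$ agrees with $U$. All the listed quantities add over the groups.
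$$
\begin{array}{c|c|c|c|c|c}
&\mbox{group}&\mbox{part of }S&(d,d')&(\xi_+,\xi_-)&(\Delta_1,\dots,\Delta_6)\\\hline
P_1&\langle u_0\rangle&0&(1,0)&(-1,-1)&(-1,-1,-1,-1,-1,-1)\\
P_2&\langle u',v'\rangle&0&(1,0)&(-1,-1)&(0,-1,-1,-1,-1,-1)\\
P_3&\langle u_+\rangle&0&(1,0)&(0,-1)&(0,0,-1,0,-1,-1)\\
P_4&\langle u_-\rangle&0&(1,0)&(-1,0)&(0,0,-1,0,-1,-1)\\
P_5&\langle u_+,u_-\rangle&\langle u_++u_-\rangle&(1,0)&(0,0)&(0,0,-1,0,-1,-1)\\\hline
P_6&\langle v_0\rangle&\langle v_0\rangle&(0,1)&(1,1)&(1,1,1,1,1,1)\\
P_7&\langle u',v'\rangle&\langle u',v'\rangle&(0,1)&(0,0)&(0,0,0,0,0,1)\\
P_8&\langle v_+\rangle&\langle v_+\rangle&(0,1)&(1,0)&(0,0,0,1,1,1)\\
P_9&\langle v_-\rangle&\langle v_-\rangle&(0,1)&(0,1)&(0,0,0,1,1,1)\\
P_{10}&\langle v_+,v_-\rangle&\langle v_++v_-\rangle&(0,1)&(1,1)&(0,0,0,1,1,1)\\\hline
P_{11}&\langle u_+,v_+\rangle&\langle u_++v_+\rangle&(1,1)&(1,0)&(0,0,-1,0,0,0)\\
P_{12}&\langle u_+,v_+\rangle&\langle u_++2v_+\rangle&(1,1)&(1,-1)&(0,0,-1,0,0,0)\\
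P_{13}&\langle u',v'\rangle&\langle u'-v'\rangle&(1,1)&(0,-1)&(0,-1,-1,-1,-1,0)
\end{array}
$$
Call each of $P_{13}$, $P_3$ and the pair $P_1+P_8$ a \emph{lowering}. A lowering contributes $(0,-1)$ to $(\xi_+,\xi_-)$, at most $1$ to each of $d$ and $d'$, exactly $-1$ to $\Delta_3$, and at most $0$ to every $\Delta_l$. Only $P_3$ changes $d-d'$.

Write $(\alpha,\beta)$ for the target $(\xi_+,\xi_-)$. Replacing $h$ by $-h$ if necessary, assume $\alpha\ge\beta$.

\smallskip\noindent\emph{Case 1: $\alpha\ge0$.} Put $x_1=[\omega_1]^+$, $x_2=[\omega_2]^+$ and $y=\max\{x_1,x_2,\beta\}$. These lie in $[0,\alpha]$. By (\ref{A}), (\ref{E}) and (\ref{rel}),
\begin{equation}\label{xs}
\begin{gathered}
x_2\le\sigma_1\le\rho,\qquad\alpha+x_2\le t+\sigma_2,\qquad x_1+x_2\le t+\sigma_3,\\
\alpha+y\le t+\sigma_4,\qquad\alpha+x_1\le t+\sigma_5,\qquad x_1\le\sigma_6.
\end{gathered}
\end{equation}
Start with
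\begin{itemize}
\item $x_2$ copies of $P_6$ and $\alpha-y$ copies of $P_{11}$;
\item $y-x_2$ copies of $P_8$ or $P_{10}$, of which $[\beta-x_2]^+$ are $P_{10}$;
\item $y-x_1$ copies of $P_3$ or $P_5$, of which $[\beta-x_1]^+$ are $P_5$.
\end{itemize}
There are enough summands: the numbers of vectors $u_+,u_-,v_+,v_-,v_0$ used are
$$
\alpha-x_1\le a_+,\quad[\beta-x_1]^+\le a_-,\quad\alpha-x_2\le c_+,\quad[\beta-x_2]^+\le c_-,\quad x_2\le\rho.
$$
The resulting subspace has $d=\alpha-x_1$, $d'=\alpha$, and
$$
\xi_+(S)=\alpha,\quad\xi_-(S)=\max\{\beta,\min\{x_1,x_2\}\},\quad(\Delta_l)=(x_2,\ x_2,\ x_1+x_2-\alpha,\ y,\ x_1,\ x_1).
$$
By (\ref{xs}) it satisfies (\ref{goal}) with $t_0=\alpha$. We are done if $\beta\ge\min\{x_1,x_2\}$.

Otherwise $y=\max\{x_1,x_2\}$, $x_1=[\alpha-a_+]^+$ and $x_2=[\alpha-c_+]^+$. Changing one $P_{11}$ to $P_{12}$ lowers $\xi_-(S)$ by one and changes nothing else. This settles every $\beta\ge x_1+x_2-\alpha$.

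It remains to treat $\theta=x_1+x_2-\alpha-\beta>0$. Change every $P_{11}$ to $P_{12}$. We shall add $\theta$ lowerings and take
$$
t_0=\alpha+\theta=[\alpha-a_+]^++[\alpha-c_+]^+-\beta,
$$
which is at most $t$ by (\ref{A}) and (\ref{D}). If $\theta\le e$, add $\theta$ copies of $P_{13}$. The numbers $t_0+\Delta_l$ for $2\le l\le5$ are unchanged, so (\ref{goal}) holds.

Let $\theta>e$. There are $[a_+-\alpha]^+=a_+-\alpha+x_1$ unused vectors $u_+$, and $[c_+-\alpha]^+=c_+-\alpha+x_2$ unused vectors $v_+$. We claim that
\begin{equation}\label{avail}
\theta-e\le\min\{b,[a_+-\alpha]^+\}+\min\{z,[c_+-\alpha]^+\}.
\end{equation}
There are four sums to check.
\begin{itemize}
\item The bound by $[a_+-\alpha]^++[c_+-\alpha]^+$ is $\alpha-\beta\le a_++c_++e$, which is in (\ref{D}).
\item The bound by $[a_+-\alpha]^++z$ is $x_2-\beta\le a_++e+z$. It follows from (\ref{B}) if $x_2=0$, and from (\ref{D}) otherwise.
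\item The bound by $b+[c_+-\alpha]^+$ is $x_1-\beta\le c_++e+b$, and follows in the same way.
\item The bound by $b+z$ is in (\ref{C}) if $x_1=x_2=0$. Otherwise $[a_+-\alpha]^+$ or $[c_+-\alpha]^+$ is zero, and one of the two preceding bounds implies it.
\end{itemize}
By (\ref{avail}) we can add $e$ copies of $P_{13}$ and $\theta-e$ other lowerings, at most $b$ of them of type $P_3$. Then $d,d'\le t_0$, $d-d'\le b$ and $t_0+\Delta_3=x_1+x_2$. The numbers $\Delta_1$ and $\Delta_6$ have not increased. By (\ref{rel}) and (\ref{xs}),
$$
\Delta_2\le x_2-e\le\sigma_2,\qquad\Delta_5\le x_1-e\le\sigma_5,\qquad\Delta_4\le y-e\le\max\{\sigma_2,\sigma_5\}\le\sigma_4.
$$
So (\ref{goal}) holds.

\smallskip\noindent\emph{Case 2: $\alpha<0$.} Put $i=-\alpha$, $j=-\beta$ and $\lambda=\min\{z,b\}$, so $0<i\le j\le t$. It suffices to obtain $d\le t$, $d-d'\le b$ and $\Delta_l\le0$ for all $l$, since (\ref{goal}) then holds with $t_0=d$.

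If $i\le\lambda$, then (\ref{B})--(\ref{D}) give
$$
j-i\le e+\min\{b-i,a_+\}+\min\{z-i,c_+\}.
$$
So we can take $i$ copies of $P_1$ and $j-i$ lowerings, at most $b-i$ of them of type $P_3$. This gives $d=j$, and the requirements hold.

If $i>\lambda$, put
$$
e_1=\min\{i-\lambda,e\},\quad e_2=\min\{j-\lambda,e\},\quad i_1=i-\lambda-e_1,\quad j_1=j-\lambda-e_2.
$$
Suppose first that $\lambda=b$. Take
$$
(e_2-e_1)P_{13}+e_1P_7+i_1P_9+j_1P_8,
$$
together with $i+j-b-e_2$ copies of $P_1$ or $P_2$. This is possible because $i_1\le c_-$ and $j_1\le c_+$ by (\ref{B}), and $i+j-b-e_2\le z+(e-e_2)$ by (\ref{C}). The table gives $\Delta_1,\Delta_2,\Delta_3\le0$, $\Delta_4=\Delta_5=-b-e_2$ and $\Delta_6=-b$.

Suppose next that $\lambda=z$. Put $e_3=[i+j-z-b-e_2]^+$ and take
$$
zP_1+e_1P_2+(e_2-e_1)P_{13}+i_1P_4+j_1P_3+e_3P_7.
$$
This is possible because $i_1\le a_-$ and $j_1\le a_+$ by (\ref{B}), and $e_2+e_3\le e$ by (\ref{C}). Here $\Delta_l\le0$ for $l\le5$, and $-\Delta_6=d-d'=\min\{b,i+j_1\}$.

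In both constructions $(\xi_+(S),\xi_-(S))=(-i,-j)$, and
$$
d=i+j-\lambda-e_1=\max\{j,\ i+j-\lambda-e\}\le t
$$
by (\ref{A}) and (\ref{C}). This proves (a).

\medskip\noindent{\bf Step 4: sufficiency in (b).} Assume (\ref{A})--(\ref{F}). Call $S$ \emph{admissible} if it satisfies (\ref{adm}) and $\xi_\pm(S)=\xi_\pm$. Step 3 gives an admissible $S^0$ with $d,d'\le t$. A \emph{move} replaces an admissible $S$ by an admissible $S'$ with
$$
\dim S'\le\dim S,\qquad\dim(S'\cap U)\ge\dim(S\cap U)-1.
$$
A move raises the left end of the nonempty interval (\ref{int}) by at most one. It is therefore enough to reach from $S^0$ a subspace with $\dim(S\cap U)\le p-t$. Indeed, the first such subspace along the way has $t$ in its interval.

Among the subspaces reachable from $S^0$, choose $S$ to minimize
$$
\dim S+\dim(S\cap R)+\dim(S\cap U)+\dim(S\cap(R+U)).
$$
A small perturbation of $S$ increases none of these dimensions and preserves $S\cap W=0$. Minimality has four consequences.
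\begin{enumerate}
\item[(i)] $\Delta_6=\omega_1$ or $\Delta_6=-b$. Otherwise $i_\pm(S)>0$ and $d-d'<b$. Then $S$ has a hyperbolic plane as an orthogonal summand. Replacing the plane by an isotropic line in it preserves $j_\pm(S)$, and is a move that lowers the sum.
\item[(ii)] $S\cap R=0$ or $\Delta_1=\omega_2$. Otherwise Lemma \ref{basic}(b) gives an isotropic $v\in S^\perp$ outside $S+R$. Take a basis of $S$ containing a vector $x\in R$, and replace $x$ by $x+\varepsilon v$ with $\varepsilon\neq0$ small. This preserves the Gram matrix and lowers $\dim(S\cap R)$.
\item[(iii)] Neither $Z=U$ nor $Z=R+U$ satisfies (\ref{mov}). Otherwise apply Lemma \ref{refl} to the list $U,\,R,\,R+U,\,F\cap W$.
\item[(iv)] $S\cap U=0$ or $R\subseteq S+U$. Otherwise choose $v\in R$ outside $S+U$ and a linear functional $\ell$ that does not vanish on $S\cap U$. For small $\varepsilon\ne0$, the isometry $x\mapsto x+\varepsilon\ell(x)v$ replaces $S\cap U$ by $S\cap U\cap\ker\ell$.
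\end{enumerate}

If $S\cap U=0$, we are done because $t\le p$. If $S+U=F$, then $\dim(S\cap U)=\Delta_6+\dim U-m+b$. By (i) this is at most $p-t$: use (\ref{F2}) if $\Delta_6=\omega_1$, and use $\dim U\le p$ and $t\le m$ if $\Delta_6=-b$.

In the remaining case, (iv) gives $R\subseteq S+U\ne F$, and then (iii) gives $S\cap(R+U)\subseteq R$. Hence $R=(S\cap R)+(U\cap R)$ and $0\ne S\cap U\subseteq R$. By (ii) and (\ref{F2}),
$$
\dim(S\cap U)=\dim(S\cap R)+z-\dim R=\omega_2+z-\rho\le p-t.
$$
This proves (b). \eop

We turn to Problem \ref{p2}. Put
\begin{align*}
\mu_\pm&=\min\{c_\pm+\sigma_2,\ \ a_\pm+c_\pm+\sigma_3,\ \ a_\pm+\sigma_5\},\\
\mu_0&=\min\{\sigma_4,\ \ \sigma_2+\min\{c_+,c_-\},\ \ \sigma_3+\min\{a_++c_-,\,a_-+c_+\},\ \ \sigma_5+\min\{a_+,a_-\}\}.
\end{align*}

\begin{corollary}\label{ext}
Let $\phi(X)$ be as in {\rm(\ref{phi})} and let $k\ge0$ be an integer. Then
\begin{align}
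\max_{r(X)\le k}r[\phi(X)]&=\min\{r[H,G,A],\ r(N_1),\ r(N_3),\ r[H,A]+k,\ r[H,G]+k,\ r(H)+2k\},\label{maxr}\\
\min_{r(X)\le k}r[\phi(X)]&=\max\{\nu_++\nu_-,\ \ r(H)-k-\mu_0\},\label{minr}\\
\max_{r(X)\le k}i_\pm[\phi(X)]&=\min\{i_\pm(N_1),\ \ i_\pm(N_3),\ \ i_\pm(H)+k\},\label{maxi}\\
\min_{r(X)\le k}i_\pm[\phi(X)]&=\nu_\pm,\label{mini}
\end{align}
where
\begin{align*}
\nu_\pm=\max\Big\{&r[H,G,A]+i_\pm(N_1)-r(N_2),\ \ r[H,G,A]+i_\pm(N_3)-r(N_4),\\
&i_\pm(H)-k,\ \ i_\pm(H)-\Big\lfloor\frac{k+\mu_\pm}2\Big\rfloor\Big\}.
\end{align*}
\end{corollary}

\pf For $t=k$, conditions (\ref{A})--(\ref{C}) and (\ref{E}) say exactly that
\begin{equation}\label{hex}
-\gamma_\pm\le\xi_\pm\le\delta_\pm,\qquad-\gamma_0\le\xi_++\xi_-\le k+\mu_0,
\end{equation}
where
\begin{gather*}
\gamma_\pm=\min\{k,\ e+a_\mp+z,\ e+c_\mp+b\},\qquad\gamma_0=e+\min\{z+b,\ k+z,\ k+b\},\\
\delta_\pm=\min\{k,\ c_\pm+\sigma_1,\ a_\pm+\sigma_6,\ \lfloor(k+\mu_\pm)/2\rfloor\}=i_\pm(H)-\nu_\pm.
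\end{gather*}
Put $w_\pm=a_\pm+c_\pm$. Given (\ref{hex}), condition (\ref{D}) holds in each of the regions
$$
\Omega_1=\{\xi_\pm\ge0,\ \xi_\pm-\xi_\mp\le w_\pm\},\qquad\Omega_2=\{\xi_\pm\le0,\ \xi_\pm-\xi_\mp\le w_\pm+e\}.
$$
Comparing the minima term by term shows that $(\delta_+,\delta_-)\in\Omega_1$ and $(-\gamma_+,-\gamma_-)\in\Omega_2$. Since $\sigma_2\le\sigma_4$, we also have
\begin{equation}\label{dd}
2\delta_\pm-w_\pm\le k+\min\{\sigma_2,\sigma_3,\sigma_5\}\le k+\mu_0.
\end{equation}

By (\ref{dd}), the point $(\delta_+,[\delta_+-w_+]^+)$ of $\Omega_1$ satisfies (\ref{hex}). Together with the symmetric point, this proves (\ref{mini}).

For (\ref{maxi}), take $\xi_+=-\gamma_+$, and let $\xi_-$ be the point nearest to $0$ in the nonempty interval
$$
[\gamma_+-e-z-b,\ \ w_-+e-\gamma_+].
$$
If $\xi_-\le0$, then $-\xi_-\le\min\{\gamma_+,z,b\}$, so the point lies in $\Omega_2$ and satisfies (\ref{hex}). If $\xi_->0$, then $\xi_-\le\min\{\gamma_+,a_-,c_-\}$, which with the interval bounds gives (\ref{hex}) and (\ref{D}). So the maximum of $i_+$ is $i_+(H)+\gamma_+$, which is (\ref{maxi}) by (\ref{const}). The other sign is symmetric.

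If $w_++w_->0$, the origin is joined to $(\delta_+,\delta_-)$ by a monotone lattice path with unit steps inside $\Omega_1$. If $w_+=w_-=0$, that point itself satisfies (\ref{hex}), by (\ref{dd}). In both cases the largest value of $\xi_++\xi_-$ is $\min\{\delta_++\delta_-,\,k+\mu_0\}$. This is (\ref{minr}).

Likewise, if $w_++w_-+e>0$, such a path joins the origin to $(-\gamma_+,-\gamma_-)$ inside $\Omega_2$. Otherwise $\gamma_++\gamma_-=2\min\{k,z,b\}\le\gamma_0$. So the maximal rank is $r(H)+\min\{\gamma_++\gamma_-,\gamma_0\}$. The number $\gamma_++\gamma_-$ is the least of nine sums. Three of them are $2k$, $r(N_1)-r(H)$ and $r(N_3)-r(H)$, and the other six are at least $\gamma_0$. This gives (\ref{maxr}). \eop

For large $k$ the terms containing $k$ drop out, and (\ref{maxr})--(\ref{mini}) become the four formulas of \cite[Theorem 4.1]{T1}.

\section{Ranks of solutions of quadratic matrix equations and inequalities}

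We now solve Problem \ref{p3}. Solvability without a rank constraint is characterized in \cite{T1}, so we assume it.

\begin{corollary}\label{sol}
Let $\phi(X)$ be as in {\rm(\ref{phi})} and put $h_\pm=i_\pm(H)$. Then the following hold.
\begin{enumerate}
\item[{\rm(a)}] If $\phi(X)\succ0$ is solvable, the least rank of a solution is $n-h_+$.
\item[{\rm(b)}] If $\phi(X)\succcurlyeq0$ is solvable, the least rank of a solution is $\max\{h_-,\ 2h_--\mu_-\}$.
\item[{\rm(c)}] If $\phi(X)=0$ is solvable, it has a solution of rank $t$ if and only if
\begin{gather*}
t\ge\max\{h_\pm,\ \ 2h_\pm-\mu_\pm,\ \ 2h_\pm-h_\mp-a_\pm-c_\pm,\ \ r(H)-\mu_0\},\\
t\le\min\{p,\ \ m,\ \ p+m-r[H,G,A]+h_\pm-\max\{a_\pm,c_\pm\}\}.
\end{gather*}
\end{enumerate}
\end{corollary}

\pf For (a), set the maximum of $i_+$ in (\ref{maxi}) equal to $n$. For (b), set $\nu_-=0$. For (c), take $\xi_\pm=h_\pm$ in Theorem \ref{main}(b). The conditions that do not involve $t$ hold because a solution exists. The others reduce to those displayed, since $h_\pm\ge0$ and $e+z+b=r[H,G,A]-r(H)$. \eop

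By (b), a solvable inequality $\phi(X)\succcurlyeq0$ always has a solution of rank at most $2i_-[\phi(0)]$. The factor $2$ is sharp.

\begin{example}\label{ex}{\rm Let $A=B=I_{2s}$ and
$$
M=\begin{bmatrix}0&I_s\\I_s&0\end{bmatrix},\qquad C=\begin{bmatrix}0&0\\0&I_s\end{bmatrix},\qquad D=\begin{bmatrix}-I_s&0\\0&0\end{bmatrix}.
$$
Then $H=D$, $i_+(N_3)=s$, $r(N_3)=3s$, $r[H,A]=r[H,G]=2s$ and $r(N_6)=5s$. Hence $c_-=\sigma_2=0$ and $\mu_-=0$. The matrix $X=\left[\begin{smallmatrix}I_s&I_s\\0&-I_s\end{smallmatrix}\right]$ gives $\phi(X)=\operatorname{diag}(I_s,0)\succcurlyeq0$. By (\ref{mini}),
$$
\min_{r(X)\le k}i_-[\phi(X)]=s-\lfloor k/2\rfloor,\qquad0\le k\le2s.
$$
Thus $\phi(0)$ has only $s$ negative eigenvalues, yet every solution of $\phi(X)\succcurlyeq0$ has rank $2s$.}
\end{example}

\section{Concluding remarks}

Theorem \ref{main} shows that the triples $(r(X),i_+[\phi(X)],i_-[\phi(X)])$ are exactly the integer points of an explicit convex polytope. In particular, the ranks of the matrices $X$ that produce a given inertia form an interval. Two questions remain.
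\begin{enumerate}
\item[(i)] The proof of Lemma \ref{trans} uses complex scalars, and Theorem \ref{main}(b) is false over the reals: the real solutions of $X+X^T=0$ all have even rank. What is the real analogue?
\item[(ii)] What is the joint range when $X$ must also satisfy linear matrix equations?
\end{enumerate}

\end{document}
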